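# A Short Analysis of Neural Estimation for Max-Sliced Mutual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Max-sliced mutual information (mSMI) measures the dependence between two random vectors through their most informative $k$-dimensional projections. The main theorem of Tsur, Goldfeld, and Greenewald states that a shallow network with $\ell$ neurons estimates it from $n$ samples with error $O(\ell^{-1/2}+n^{-1/2})$. Their argument rests on sup-norm approximation theory and entropy bounds for convex hulls. This paper gives a short analysis that uses neither and yields the sharper rate $O(\ell^{-1}+n^{-1/2})$. We do not prove the theorem as printed, because it is false: for one polynomial density on a cube, it fails under every schedule of weight bounds. We prove instead that, for a fixed weight bound, the rate holds for every distribution on which the estimator is consistent. We also show that $k+3$ bounded derivatives suffice when they are imposed on one optimal projection rather than on the ambient density.

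## 1 Introduction

Mutual information is hard to estimate in high dimensions, which has motivated dependence measures built from low-dimensional projections. Average-sliced mutual information integrates over the projections [2]. The mSMI of Tsur, Goldfeld, and Greenewald [1] maximizes over them:
$$
\overline{\mathsf{SI}}_k(X;Y):=\sup_{(\mathrm A,\mathrm B)\in\mathrm{St}(k,d_x)\times\mathrm{St}(k,d_y)}\mathsf I(\mathrm A^\intercal X;\mathrm B^\intercal Y).
$$
It can be estimated by training the projections together with a neural critic, as in [4]. Theorem 1 of [1] asserts that the resulting estimator satisfies
$$
\mathbb E\big|\overline{\mathsf{SI}}_k(X;Y)-\widehat{\mathsf{SI}}_k^{n,\ell}\big|\le Ck^{1/2}\big(\ell^{-1/2}+kn^{-1/2}\big),\tag{1}
$$
uniformly over compactly supported laws whose log-density has $k+3$ bounded derivatives.

The only argument for (1) that we know spans several papers. It quotes [2, Lemma 5], which transfers smoothness to the projected densities and applies [3, Proposition 2]. That proposition combines the sup-norm approximation theorem of Klusowski and Barron [5] with an entropy integral for the convex hull of a VC-type class. The later analysis of a random-feature divergence estimator by Foss and Lamperski [6] also uses sup-norm approximation and chaining. This work replaces those tools with three direct computations and determines when (1) is true.

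### 1.1 Contributions

We first compare the estimator with its infinite-width population counterpart, assuming only bounded support. To pass from infinite to finite width, we sample neurons and average the objective itself. Jensen's inequality and Hoeffding's lemma then give an $O(\ell^{-1})$ loss in one line. To pass from population to sample, we note that a projected neuron is an ambient neuron with Euclidean weight norm at most one. Contraction then handles all projections at once, with no dependence on dimension. Lastly, Taylor's formula and Plancherel's identity show that a smooth critic is exactly an infinite-width network.

We then show that the hypotheses of [1, Theorem 1] must change. Its growing weight bound makes the estimator diverge at fixed $n$. This defect is mild, and the remark following that theorem already distinguishes a tuned network from an untuned one that pays a polylogarithmic factor. We treat both. The serious defect is that projection does not preserve smoothness. We give a smooth density on a cube for which every fixed weight bound gives an inconsistent estimator, and a compact support on which no estimator is uniformly consistent over the stated class.

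The ingredients are classical. Sampling neurons is Maurey's method [7, 8], and $O(\ell^{-1})$ rates for smooth objectives over convex hulls are familiar from greedy approximation [9]. The Fourier representation follows [5, 8, 10]. The Rademacher bound is the usual one for shallow networks [11], and splitting dependent samples by coloring follows [12, 13]. The cube example uses the rigidity of singularities of infinite-width networks, studied in [14]. The lower bound for general estimators uses paired perturbations as in [15].

## 2 Background and Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\mu f=\int f\,d\mu$. The set $\mathrm{St}(k,d)$ consists of the $d\times k$ matrices with orthonormal columns. The class $\mathcal C_b^s(\mathcal U)$ contains the functions whose partial derivatives of orders $0,\dots,s$ are continuous and bounded by $b$ on $\mathcal U$.

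Fix compact sets $\mathcal X\subset\mathbb R^{d_x}$ and $\mathcal Y\subset\mathbb R^{d_y}$, and let $R:=1\vee\sup_{z\in\mathcal X\times\mathcal Y}\|z\|$. The pair $(X,Y)$ has law $P$ on $\mathcal X\times\mathcal Y$, and $Q$ is the product of its marginals. A *slice* is a map $\pi(x,y)=(\mathrm A^\intercal x,\mathrm B^\intercal y)$ with $\mathrm A\in\mathrm{St}(k,d_x)$ and $\mathrm B\in\mathrm{St}(k,d_y)$. Every slice satisfies $\|\pi z\|\le\|z\|$. We denote the images of $P,Q$ by $P_\pi,Q_\pi$ and set $\mathsf I_\pi:=\mathsf D_{\mathsf{KL}}(P_\pi\|Q_\pi)$. Thus $\overline{\mathsf{SI}}_k=\sup_\pi\mathsf I_\pi$.

**Donsker–Varadhan objective.** Let $\mathcal L(f):=Pf-\log Qe^f$. For bounded $f$, the definition of KL divergence gives
$$
\mathsf I_\pi-\mathcal L(f\circ\pi)=\mathsf D_{\mathsf{KL}}\Big(P_\pi\,\Big\|\,\frac{e^f}{Q_\pi e^f}\,Q_\pi\Big)\ge0.\tag{2}
$$
Equality holds exactly when $f-\log(dP_\pi/dQ_\pi)$ is constant $Q_\pi$-almost everywhere.

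**Standard inequalities.** Let $\varepsilon_i$ be independent uniform signs. For a uniformly bounded class $\mathcal H$ and points $z_1,\dots,z_m$, set
$$
\mathfrak R_m(\mathcal H):=\mathbb E_\varepsilon\sup_{h\in\mathcal H}\Big|\sum_{i=1}^m\varepsilon_ih(z_i)\Big|.
$$
The main proof uses three textbook facts.

- *Hoeffding's lemma* [12]. If $|W|\le K$, then $\mathbb Ee^{\lambda W}\le e^{\lambda\mathbb EW+\lambda^2K^2/2}$.
- *Symmetrization* [16, Lemma 2.3.1]. For i.i.d. points $Z_1,\dots,Z_m$, we have $\mathbb E\sup_h\big|\sum_i(h(Z_i)-\mathbb Eh(Z_i))\big|\le2\,\mathbb E\,\mathfrak R_m(\mathcal H)$.
- *Contraction* [17, Theorem 4.12]. If $\varphi$ is $L$-Lipschitz and $\varphi(0)=0$, then $\mathfrak R_m(\varphi\circ\mathcal H)\le2L\,\mathfrak R_m(\mathcal H)$.

We apply them only to classes continuously parametrized by compact sets, so all suprema are measurable.

## 3 Neural Estimation of Max-SMI

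We recall the estimator, state its error bounds, and then explain why the original statement cannot be retained.

### 3.1 Estimator

Let $\phi(s)=s\vee0$. For $a>0$, consider the functions on $\mathbb R^{2k}$ given by
$$
\psi_\theta(z)=\beta\,\phi(\langle w,z\rangle+t)+\langle w_0,z\rangle+t_0,
$$
where $\theta=(\beta,w,t,w_0,t_0)$ ranges over the compact set
$$
\Theta_a:=\big\{|\beta|\le a/2,\ \ \|w\|_1\vee|t|\le1,\ \ \|w_0\|_1\vee|t_0|\le a\big\}.
$$
Let $\mathcal F_\ell(a)$ be the class of averages $\ell^{-1}\sum_{j=1}^\ell\psi_{\theta_j}$. For $a=a_\ell:=\log\log\ell\vee1$, this is exactly the network class of [1]. Let $\mathcal F_\infty(a)$ be the class of mixtures $\int\psi_\theta\,d\gamma(\theta)$, where $\gamma$ is a probability measure on $\Theta_a$.

Given $n\ge2$ i.i.d. samples from $P$ and a fixed permutation $\sigma$ without fixed points, define
$$
\mathcal L_n(f):=\frac1n\sum_{i=1}^nf(X_i,Y_i)-\log\Big(\frac1n\sum_{i=1}^ne^{f(X_i,Y_{\sigma(i)})}\Big).
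$$
The estimator and its population counterpart are
$$
\widehat{\mathsf{SI}}_k^{n,\ell}(a):=\sup_{\pi,\ f\in\mathcal F_\ell(a)}\mathcal L_n(f\circ\pi),\qquad
\mathsf S_\ell(a):=\sup_{\pi,\ f\in\mathcal F_\ell(a)}\mathcal L(f\circ\pi).
$$
The second definition also applies to $\ell=\infty$. By (2), we have $0\le\mathsf S_\ell(a)\le\mathsf S_\infty(a)\le\overline{\mathsf{SI}}_k$.

### 3.2 Performance Guarantees

The class $\mathcal P_k(M,b)$ of [1] consists of the laws with $\mathsf I(X;Y)\le M$ and density $e^r$ on $\mathcal X\times\mathcal Y$, where $r\in\mathcal C_b^{k+3}(\mathcal U)$ for some open $\mathcal U\supset\mathcal X\times\mathcal Y$. We keep the number of derivatives but impose it after projection.

**Definition 1 (Smooth slices).** A slice $\pi$ is *$b$-smooth* if $dP_\pi=e^h\,d(\nu_1\otimes\nu_2)$ for some $h\in\mathcal C_b^{k+3}(\mathbb R^{2k})$ and finite measures $\nu_1,\nu_2$ on $\mathbb R^k$. The class $\mathcal P_k^\star(b)$ consists of the laws on $\mathcal X\times\mathcal Y$ for which $\overline{\mathsf{SI}}_k=\sup\{\mathsf I_\pi:\pi\text{ is }b\text{-smooth}\}$.

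One smooth maximizing slice is therefore enough. The measures $\nu_1,\nu_2$ need no regularity.

**Theorem 1 (Neural estimation error).** *Let $\ell\ge1$ and $n\ge2$.*

1. **Arbitrary laws.** *For every $P$ on $\mathcal X\times\mathcal Y$ and every $a>0$, with $K=3aR$,*
$$
\mathbb E\big|\mathsf S_\infty(a)-\widehat{\mathsf{SI}}_k^{n,\ell}(a)\big|\le\frac{K^2}{2\ell}+\frac{12Ke^{2K}}{\sqrt n}.
$$

2. **Tuned weight bound.** *There is $a_0=a_0(b,k,R)$ such that $\mathsf S_\infty(a)=\overline{\mathsf{SI}}_k$ for all $a\ge a_0$ and $P\in\mathcal P_k^\star(b)$. Consequently,*
$$
\sup_{P\in\mathcal P_k^\star(b)}\mathbb E\big|\overline{\mathsf{SI}}_k-\widehat{\mathsf{SI}}_k^{n,\ell}(a_0)\big|\le C\big(\ell^{-1}+n^{-1/2}\big).
$$

3. **Untuned weight bound.** *For $a_\ell=\log\log\ell\vee1$,*
$$
\sup_{P\in\mathcal P_k^\star(b)}\mathbb E\big|\overline{\mathsf{SI}}_k-\widehat{\mathsf{SI}}_k^{n,\ell}(a_\ell)\big|\le C\big(\ell^{-1}+(e\vee\log\ell)^{6R+1}n^{-1/2}\big).
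$$

*The constant $C$ depends only on $b$, $k$, and $R$.*

The proof is in Appendix A.1. The bound in Part 2 implies (1) and improves its dependence on the width.

**Remark 1 (Consistency implies the rate).** Fix $a$ and a law with finite mSMI. If $\mathsf S_\infty(a)=\overline{\mathsf{SI}}_k$, then Part 1 gives (1) with $C=C(a,R)$. Otherwise, Part 1 shows that the risk tends to $\overline{\mathsf{SI}}_k-\mathsf S_\infty(a)>0$ as $\ell,n\to\infty$. For a fixed weight bound, the theorem thus proves (1) for every law for which (1) is true.

**Remark 2 (Comparison with the original argument).** The proof in [1] bounds the error of a supremum over slices by the largest expected error of a fixed slice. That exchange is not valid in general, because the selected slice depends on the data. Our proof keeps the supremum inside the expectation. It also accounts for the dependence among the pairs $(X_i,Y_{\sigma(i)})$.

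Membership in $\mathcal P_k^\star$ can sometimes be read off the ambient density.

**Proposition 1 (Sufficient conditions).** *Let $P$ have density $e^r$ on $\mathcal X\times\mathcal Y$.*

1. **Low-dimensional interaction.** *Suppose $r(x,y)=r_1(x)+r_2(y)+h(\pi(x,y))$ for a slice $\pi$, measurable $r_1,r_2$, and $h\in\mathcal C_b^{k+3}(\mathbb R^{2k})$. Then $P\in\mathcal P_k^\star(b)$.*
2. **Euclidean balls.** *Suppose $\mathcal X,\mathcal Y$ are balls and $r\in\mathcal C_b^{2k+6}(\mathcal U)$ for an open $\mathcal U\supset\mathcal X\times\mathcal Y$. Then every slice is $b'$-smooth for some $b'=b'(b,k,R)$, so $P\in\mathcal P_k^\star(b')$.*

The proof is in Appendix A.2. The second case includes Gaussian and Cauchy laws truncated to a product of balls.

**Remark 3 (Relation to the original smoothness condition).** Take $\nu_1,\nu_2$ in Definition 1 to be Lebesgue measure on the projected supports. The definition then asks for a smooth extension of the projected log-density, which is the property that [1] claims to derive for all slices and then uses. The extension there is only to a neighborhood of the support. For convex supports the two versions agree, up to a factor in $b$ depending on $k$, by the extension theorem stated in Appendix A.2. For general supports a neighborhood is insufficient, as Proposition 2(3) shows.

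### 3.3 Limits of the Guarantee

**Proposition 2 (Counterexamples).**

1. **Unbounded weights.** *Let $(a_\ell)$ be any unbounded positive sequence. For every $P\in\mathcal P_k(M,b)$ and $n\ge2$,*
$$
\sup_\ell\,\mathbb E\big|\overline{\mathsf{SI}}_k-\widehat{\mathsf{SI}}_k^{n,\ell}(a_\ell)\big|=\infty.
$$
2. **Bounded weights.** *Let $k=1$, and let $P$ have density $\frac18\big(1+\frac12x_1x_2y\big)$ on $[-1,1]^2\times[-1,1]$. Then $\mathsf S_\infty(a)<\overline{\mathsf{SI}}_1$ for every $a>0$.*
3. **Arbitrary estimators.** *There is a compact set $\mathcal X=\mathcal Y\subset[0,2]$ such that, for every $n$ and every estimator $T_n$,*
$$
\sup_{P\in\mathcal P_1(1,1)}\mathbb E\big|\overline{\mathsf{SI}}_1-T_n\big|\ge0.06.
$$

The proof is in Appendix A.3. The density in Part 2 is smooth and positive near the cube, so it belongs to $\mathcal P_1(M,b)$ for suitable $M,b$. Since the estimator is nondecreasing in $a$, Parts 1 and 2 and Remark 1 show that (1) fails for this density under every sequence $(a_\ell)$. Part 3 shows that the uniform statement cannot be repaired by taking $\ell\asymp n$, allowing logarithmic factors, or changing the estimator.

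## 4 Conclusion

The error of the mSMI neural estimator can be bounded without sup-norm approximation theorems or covering numbers. With a fixed weight bound, the estimator is always within $O(\ell^{-1}+n^{-1/2})$ of its infinite-width population value. That value equals the mSMI when an optimal slice is smooth and the weight bound is large enough, but ambient smoothness alone does not ensure this. We do not know how far the $2k+6$ derivatives required on Euclidean balls can be reduced.

## A Proofs

### A.1 Proof of Theorem 1

For $\theta\in\Theta_a$ and $\|z\|\le R$, we have $|\psi_\theta(z)|\le\frac32a(R+1)\le K$.

**Proof of 1, width.** Fix a slice $\pi$ and $f=\int\psi_\theta\,d\gamma\in\mathcal F_\infty(a)$. Draw $\theta_1,\dots,\theta_\ell$ independently from $\gamma$, and put $f_\ell=\ell^{-1}\sum_j\psi_{\theta_j}\in\mathcal F_\ell(a)$. At each point of the ball of radius $R$, we have $\mathbb Ef_\ell=f$, and Hoeffding's lemma gives $\mathbb Ee^{f_\ell}\le e^{f+K^2/(2\ell)}$. By Jensen's inequality,
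$$
\mathsf S_\ell(a)\ge\mathbb E\,\mathcal L(f_\ell\circ\pi)\ge P_\pi f-\log Q_\pi\big(\mathbb Ee^{f_\ell}\big)\ge\mathcal L(f\circ\pi)-\frac{K^2}{2\ell}.
$$
Taking the supremum over $f$ and $\pi$ yields
$$
0\le\mathsf S_\infty(a)-\mathsf S_\ell(a)\le\frac{K^2}{2\ell}.\tag{3}
$$

**Proof of 1, samples.** Let $\mathcal G$ be the class of all $f\circ\pi$ with $f\in\mathcal F_\ell(a)$. Let $\mathcal A$ be the class of all $z\mapsto\langle w,\pi z\rangle+t$ with $\|w\|_1\vee|t|\le1$. In both, $\pi$ ranges over all slices. Slices are linear contractions, so for any $z_1,\dots,z_m\in\mathcal X\times\mathcal Y$,
$$
\mathfrak R_m(\mathcal A)\le\mathbb E\Big\|\sum_i\varepsilon_iz_i\Big\|+\mathbb E\Big|\sum_i\varepsilon_i\Big|\le2R\sqrt m.
$$
Taking averages of functions does not increase $\mathfrak R_m$. We apply contraction first to $\phi$ and then to $s\mapsto e^{s\wedge K}-1$, obtaining
$$
\mathfrak R_m(\mathcal G)\le\tfrac a2\mathfrak R_m(\phi\circ\mathcal A)+a\,\mathfrak R_m(\mathcal A)\le4aR\sqrt m,\qquad
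\mathfrak R_m(e^{\mathcal G}-1)\le8aRe^K\sqrt m.
$$

Color each cycle of $\sigma$ with at most three colors so that $i$ and $\sigma(i)$ always differ. Within one color, the sets $\{i,\sigma(i)\}$ are disjoint, so the pairs $(X_i,Y_{\sigma(i)})$ are i.i.d. with law $Q$. The sizes $n_1,n_2,n_3$ of the color classes satisfy $\sum_c\sqrt{n_c}\le\sqrt{3n}$. Symmetrizing the original sample, and each color class separately, gives
$$
\mathbb E\sup_{g\in\mathcal G}\Big|\frac1n\sum_ig(X_i,Y_i)-Pg\Big|\le\frac{8aR}{\sqrt n},\qquad
\mathbb E\sup_{g\in\mathcal G}\Big|\frac1n\sum_ie^{g(X_i,Y_{\sigma(i)})}-Qe^g\Big|\le\frac{16\sqrt3\,aRe^K}{\sqrt n}.
$$
The logarithm is $e^K$-Lipschitz on $[e^{-K},\infty)$, and $8+16\sqrt3<36$. Hence
$$
\mathbb E\big|\widehat{\mathsf{SI}}_k^{n,\ell}(a)-\mathsf S_\ell(a)\big|\le\mathbb E\sup_{g\in\mathcal G}|\mathcal L_n(g)-\mathcal L(g)|\le\frac{12Ke^{2K}}{\sqrt n}.\tag{4}
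$$
Adding (3) and (4) proves Part 1.

**Proof of 2.** Let $\pi$ be $b$-smooth. By (2), it suffices to show that $g=\log(dP_\pi/dQ_\pi)$ agrees with a member of $\mathcal F_\infty(a_0)$ on the ball of radius $R$. Computing the marginals of $P_\pi$ gives
$$
g(u,v)=h(u,v)-\log\int e^{h(u,v')}d\nu_2(v')-\log\int e^{h(u',v)}d\nu_1(u').\tag{5}
$$
The total mass of $\nu_1\otimes\nu_2$ lies in $[e^{-b},e^b]$, so $|g|\le4b$. For $|\alpha|\le k+3$ we have $|D^\alpha e^h|\le c(b,k)e^h$, so each integral $J$ in (5) satisfies $|D^\alpha J|\le c(b,k)J$. The derivatives of $\log J$ are polynomials in the ratios $D^\alpha J/J$. Thus all derivatives of $g$ up to order $k+3$ are bounded in terms of $b$ and $k$.

Let $G=\chi g$, where $\chi$ is a fixed smooth, compactly supported function equal to $1$ on the ball of radius $R$. Set $a_\omega:=4R^2(1+\|\omega\|_1)^2$. By Cauchy–Schwarz and Plancherel, the Fourier transform $\widehat G$ satisfies
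$$
a_*:=\int a_\omega|\widehat G|\,d\omega\le4R^2\Big(\int(1+\|\omega\|_1)^{2k+6}|\widehat G|^2d\omega\Big)^{\frac12}\Big(\int_{\mathbb R^{2k}}\frac{d\omega}{(1+\|\omega\|_1)^{2k+2}}\Big)^{\frac12}\le a_0
$$
for some $a_0=a_0(b,k,R)>0$. We may assume $a_*>0$, since otherwise $G=0$. With $\widehat G$ suitably normalized, Fourier inversion reads
$$
G(z)=\int\cos\big(\langle\omega,z\rangle+\arg\widehat G(\omega)\big)\,|\widehat G(\omega)|\,d\omega.
$$

For $\omega\ne0$, put $\lambda=R\|\omega\|_1$ and $s=\langle\omega/\lambda,z\rangle$. Then $\|\omega/\lambda\|_1\le1$, and $|s|\le1$ whenever $\|z\|\le R$. The cosine above equals $q(s):=\cos(\lambda s+\arg\widehat G(\omega))$. With $t$ uniform on $[-1,1]$, Taylor's formula at $-1$ becomes
$$
q(s)=\mathbb E_t\big[\,2q''(t)\,\phi(s-t)+q'(-1)\,s+q'(-1)+q(-1)\,\big].
$$
Since $|q'|\le\lambda$ and $|q''|\le\lambda^2$, the bracket is $\psi_\theta(z)$ for some $\theta\in\Theta_{a_\omega}$. Now draw $\omega$ with density $a_\omega|\widehat G(\omega)|/a_*$ and multiply the bracket by $a_*/a_\omega$. The result has parameters in $\Theta_{a_*}\subset\Theta_{a_0}$, and its mean is $G(z)=g(z)$ on the ball. This is the required representation, and the error bound follows from Part 1.

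**Proof of 3.** If $a_\ell\ge a_0$, then (3), Part 2, and monotonicity in $a$ give $0\le\overline{\mathsf{SI}}_k-\mathsf S_\ell(a_\ell)\le(3a_0R)^2/(2\ell)$. Otherwise $\ell<\exp(e^{a_0})$, and the same gap is at most $\overline{\mathsf{SI}}_k\le4b\le4b\exp(e^{a_0})/\ell$. Finally, apply (4) with $a=a_\ell$, using $a_\ell\le e^{a_\ell}=e\vee\log\ell$. $\square$

### A.2 Proof of Proposition 1

**Proof of 1.** Let $\nu_1$ and $\nu_2$ be the images of $e^{r_1}\mathbf 1_{\mathcal X}\,dx$ and $e^{r_2}\mathbf 1_{\mathcal Y}\,dy$ under $\mathrm A^\intercal$ and $\mathrm B^\intercal$. They are finite because $h$ is bounded, and $dP_\pi=e^hd(\nu_1\otimes\nu_2)$. Thus $\pi$ is $b$-smooth. Computing the marginals of $P$ gives $\log(dP/dQ)=g\circ\pi$, with $g$ as in (5). Hence $\mathsf I_\pi=\mathsf I(X;Y)$, and $\pi$ is optimal by data processing.

**Proof of 2.** We use the following case of Whitney's extension theorem [18]. Suppose that, on the interior of a convex body in $\mathbb R^m$, the derivatives of a function up to order $s$ are bounded by $b$ and extend continuously to the boundary. Then the function has an extension in $\mathcal C^s_{cb}(\mathbb R^m)$, where $c=c(m,s)$.

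The volume of $\mathcal X\times\mathcal Y$ is at least $e^{-b}$, while the volume of a ball of radius $R$ tends to zero with the dimension. So $d_x+d_y$ is bounded in terms of $b$ and $R$, and all bounds below depend only on $b,k,R$.

Translate the balls to the origin, call their radii $\rho_x,\rho_y$, and extend $r$ to the whole space. Fix a slice and complete its matrices to orthogonal matrices $[\mathrm A,\mathrm A_\perp]$ and $[\mathrm B,\mathrm B_\perp]$. Let $\xi,\eta$ be independent and uniform on the unit balls of $\mathbb R^{d_x-k}$ and $\mathbb R^{d_y-k}$. Define
$$
H(u,v,s,t):=\log\mathbb E\exp r(\mathrm Au+s\mathrm A_\perp\xi,\ \mathrm Bv+t\mathrm B_\perp\eta).
$$
This function has $2k+6$ bounded continuous derivatives and is even in each of $s$ and $t$. Let $\nu_1,\nu_2$ be the projections of Lebesgue measure on $\mathcal X,\mathcal Y$. Integrating over fibers gives $dP_\pi=e^hd(\nu_1\otimes\nu_2)$, where
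$$
h(u,v)=H\Big(u,v,\sqrt{\rho_x^2-\|u\|^2},\sqrt{\rho_y^2-\|v\|^2}\Big).
$$

Differentiating $h$ in $u_i$ amounts to applying $\partial_{u_i}-u_is^{-1}\partial_s$ to $H$. As in [19], evenness gives
$$
s^{-1}\partial_sH(u,v,s,t)=\int_0^1(\partial_s^2H)(u,v,\tau s,t)\,d\tau.
$$
The operation therefore preserves evenness and costs at most two derivatives. The same holds for differentiation in $v_i$. By iteration, $h$ has $k+3$ bounded derivatives that are continuous up to the boundary of the product of the projected balls. Whitney's theorem extends it to $\mathbb R^{2k}$. $\square$

### A.3 Proof of Proposition 2

**Proof of 1.** Fix a slice $\pi$. Let $w=(e_1,e_1)/(2R)$, where $e_1$ is the first basis vector of $\mathbb R^k$, and set $s(x,y)=\langle w,\pi(x,y)\rangle\in[-1,1]$. Since $\sigma$ has no fixed points, each difference $s(X_i,Y_i)-s(X_j,Y_{\sigma(j)})$ is a nonzero linear form in the sample. The sample has a density, so almost surely none of these differences vanishes.

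Piecewise linear interpolation in $s$ then gives a network $f\in\mathcal F_m(a')$, for some finite random $m$ and $a'$, such that $f\circ\pi$ equals $1$ on the original pairs and $0$ on the permuted pairs. Thus $\mathcal L_n(Tf\circ\pi)=T$ for every $T>0$.

For $\ell\ge m$ we have $\mathcal F_m(a/2)\subset\mathcal F_\ell(a)$: split each neuron into $\lfloor\ell/m\rfloor$ equal parts and pad with zeros. Therefore $\widehat{\mathsf{SI}}_k^{n,\ell}(a_\ell)\ge a_\ell/(2a')$ for $\ell\ge m$. The estimator is nonnegative and $\overline{\mathsf{SI}}_k\le M$. Fatou's lemma, along a subsequence with $a_\ell\to\infty$, proves the claim.

**Proof of 2.** Suppose $\mathsf S_\infty(a)=\overline{\mathsf{SI}}_1$. The set of slices is compact, and the set of probability measures $\gamma$ on $\Theta_a$ is weakly compact. The objective is jointly continuous in $(\pi,\gamma)$ by bounded convergence. Hence some $\pi$ and $f=\int\psi_\theta\,d\gamma$ attain $\mathsf S_\infty(a)$. By (2), the slice $\pi$ is optimal and $f-g$ is constant $Q_\pi$-almost everywhere, where $g=\log(dP_\pi/dQ_\pi)$. We show that $g$ has a kink that $f$ cannot reproduce.

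Both marginals of $P$ are uniform. After a signed permutation of the coordinates of $X$, we may write $\mathrm A=(p,q)^\intercal$ with $p\ge q\ge0$. Then, for a fixed sign,
$$
g(u,v)=\log\big(1\pm\tfrac12v\,m(u)\big),\qquad m(u):=\mathbb E[X_1X_2\mid pX_1+qX_2=u].
$$
The function $m$ is even. If $q=0$, then $m=0$ and $\mathsf I_\pi=0$. If $q>0$ and $0\le u<p+q$, then $X_2$ is conditionally uniform on $[\tau,1]$, where $\tau=(-1)\vee\frac{u-p}{q}$. Consequently,
$$
p\,m(u)=\frac{u(1+\tau)}2-\frac{q(1+\tau+\tau^2)}3.
$$
At $u_0=p-q$, the right derivative of $p\,m$ is $\frac{u_0}{2q}+\frac13>0$. The left derivative is $0$ if $u_0>0$, and it is $-\frac13$ by evenness if $u_0=0$. In either case $m'$ jumps by some $J>0$. In particular, $\mathsf I_\pi>0$ whenever $q>0$, so the optimal slice has $q>0$.

On $(-p-q,p+q)\times(-1,1)$, the functions $f,g$ are continuous and $Q_\pi$ has a positive density. Thus $f-g$ is constant on this rectangle. Define
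$$
DF(v):=\lim_{\delta\downarrow0}\frac{F(u_0+\delta,v)+F(u_0-\delta,v)-2F(u_0,v)}{\delta}.
$$
Then $Dg(v)=\pm Jv/(2\pm v\,m(u_0))$, which is strictly monotone on $(-1,1)$. On the other hand, writing $w=(w_1,w_2)$, dominated convergence gives
$$
Df(v)=\int\beta\,|w_1|\,\mathbf 1\{w_1u_0+w_2v+t=0\}\,d\gamma(\theta).
$$
Neurons with $w_2=0$ contribute a constant. The sets $\{w_2\ne0,\ w_1u_0+w_2v+t=0\}$ are disjoint for distinct $v$, so only countably many have positive $\gamma$-measure. Hence $Df$ is constant outside a countable set, which contradicts $Df=Dg$.

**Proof of 3.** Let $\mathcal X=\mathcal Y\subset[0,2]$ be the Smith–Volterra–Cantor set dilated by $2$, which has Lebesgue measure $1$. For each $j$, it splits into $N=2^j$ disjoint compact pieces of measure $1/N$. Each piece splits into two disjoint compact halves of equal measure.

Let $s(y)$ equal $1$ on the left half of $\mathcal Y$ and $-1$ on the right half. Let $\epsilon(x)\in\{\pm1\}$ take opposite values on the two halves of each of the $N$ pieces, with the order chosen by independent fair coins. Consider the densities
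$$
f_0=1,\qquad f_\epsilon(x,y)=1+\tfrac12\epsilon(x)s(y).
$$
Each log-density extends to a locally constant function on a neighborhood of $\mathcal X\times\mathcal Y$, bounded by $\log2$. All marginals are uniform. Since $k=d_x=d_y=1$, the mSMI equals the mutual information. It is $0$ under $f_0$, and under every $f_\epsilon$ it is
$$
c=\tfrac34\log\tfrac32+\tfrac14\log\tfrac12\in(0.13,\,0.14).
$$
All these laws therefore belong to $\mathcal P_1(1,1)$.

Let $E$ be the event that $X_1,\dots,X_n$ lie in distinct pieces. Under $f_0$ it has probability at least $1-n^2/N$. On $E$, the likelihood $\prod_if_\epsilon(X_i,Y_i)$ averages to $1$ over the coins. Hence
$$
\mathbb E_{f_0}|T_n|+\mathbb E_\epsilon\mathbb E_{f_\epsilon}|T_n-c|\ge\mathbb E_{f_0}\big[(|T_n|+|T_n-c|)\mathbf 1_E\big]\ge c\Big(1-\frac{n^2}N\Big).
$$
Letting $j\to\infty$ shows that the worst-case risk is at least $c/2>0.06$. $\square$
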